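# A Short Proof of the Learning Guarantees for Online Coalitional Skill Formation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *online coalitional skill formation* (**OCSF**), agents arrive one by one and are assigned to tasks, each of which asks for prescribed proportions of skill levels. For an *unknown* arrival distribution, Cohen and Agmon state high-probability bounds on the regret, per-task regrets, constraint violations and skill coverage of their algorithm OptOCSF. We give a short, self-contained proof of all four bounds, with a *single* application of a scalar tail inequality and no decomposition into episodes. The bounds hold at all times simultaneously. The regret and violation bounds have absolute constants. The two per-task bounds have a constant that depends only on the tasks' goals and, if the optimal policy is not unique, refer to the task's smallest optimal rate. We show that they are false without these two qualifications.

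## KEYWORDS

Coalition Formation; Task Allocation; Online Learning; Regret Bounds

## 1 INTRODUCTION

Crowdsourcing platforms and robot teams often have to build coalitions from a stream of agents with diverse skills. The OCSF framework of Cohen and Agmon [4] models an *organizer* who assigns or rejects each agent on arrival. The organizer wishes to assign agents at a high rate while keeping each coalition's composition close to the *goal* of its task.

The problem is hardest when the agents' distribution must be *learned*. The main guarantee for this case, [4, Theorem 5.1], bounds four performance measures of the optimistic algorithm OptOCSF. It is derived within the framework of constrained Markov decision processes (CMDPs).

In this paper, we prove that theorem by counting. We compare how often each set of skill vectors received each action with how often the algorithm *planned* for this to happen. One concentration event controls all such counts. It shows both that the confidence sets are valid and that the actual assignments follow the plans, after which each bound takes a line or two (Section 4). We then show that the per-task bounds cannot be read more strongly than we prove them (Section 5).

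## 2 RELATED WORK

OptOCSF descends from UCRL2 [2] and OptCMDP [6], and we retain their optimism argument. Apart from [4], the closest analysis is that of Do et al. [5, Theorem 1] for a *single* task. It takes its confidence sets from the $L^1$ inequality of Weissman et al. [10], decomposes the regret over episodes, and applies further martingale inequalities to the rewards. Cohen and Agmon use the same kind of confidence sets for *multiple* tasks. Both papers defer the details to appendices, and our comparison rests on the accounts in their main texts. We know of no later simplification.

In contrast, we need no separate confidence lemma, no sum over episodes and no CMDP theory. The episode rule enters only through the inequality $t\le 2n$. The coverage bound needs no division by the coalition's size, and hence no threshold on the horizon.

The individual ingredients are classical. Controlling an $L^1$ distance by a union bound over subsets is the idea behind [10]. Treating rewards and constraints together through one cumulative vector appears in Agrawal and Devanur [1]. Lemma 4.2 is an instance of the Lipschitz stability of linear programs [8, 9], which we prove directly. Our contribution is the shorter argument and the precise scope of the per-task claims.

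## 3 THE MODEL AND THE ALGORITHM

There are $m$ skills and $k$ tasks $\tau_1,\dots,\tau_k$. Skill vectors lie in $\mathcal S=[\alpha_1]\times\dots\times[\alpha_m]$ and actions in $\mathcal U=\{0,1,\dots,k\}$, where $0$ means rejection. At time $t\ge1$, the organizer sees an independent draw $\mathbf s_t\sim\mathcal P$ and picks an action $a_t$. The coalition $C^q_T$ consists of the agents $t\le T$ with $a_t=q$.

The goal $g^q$ of task $\tau_q$ specifies fractions $g^{i,q}_j\ge0$ with $\sum_j g^{i,q}_j=1$. The *skill coverage* $\mathbf x^i_j(C)$ is the fraction of $C$ having level $j$ in skill $i$. For empty $C$, any value in $[0,1]$ may be used. The rewards and costs are

$$r=\mathbb 1_{\{a\ne0\}},\qquad r^q=\mathbb 1_{\{a=q\}},\qquad \eta^{i,q}_j=\big(\mathbb 1_{\{s^i=j\}}-g^{i,q}_j\big)\,r^q .$$

For a signed measure $\varphi$ on $\mathcal S\times\mathcal U$, write $\varphi(f)=\sum_{\mathbf s,a}\varphi(\mathbf s,a)f(\mathbf s,a)$, and let $\varphi_{\mathcal S}$ be its marginal on $\mathcal S$. A *plan* is a probability distribution on $\mathcal S\times\mathcal U$. It is *balanced* if $\varphi(\eta^{i,q}_j)=0$ for all $i,j,q$. Rejecting everyone gives a balanced plan with any desired marginal.

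Since arrivals are i.i.d., the long-term averages of a stationary policy $\pi$ are expectations under the plan $\mathcal P(\mathbf s)\pi(a|\mathbf s)$. The optimal assignment rate is therefore

$$\mathcal J^\star=\max\{\varphi(r):\ \varphi\text{ is a balanced plan},\ \varphi_{\mathcal S}=\mathcal P\}.$$

We call the maximizers *optimal plans*, and let $\mathcal J^\star_q$ be the minimum of $\varphi(r^q)$ over them. In [4], $\mathcal J^\star_q$ is the rate of $\tau_q$ under "the" optimal policy. The definitions agree whenever that rate is unambiguous. The performance measures are

$$R(T)=T\mathcal J^\star-\sum_q|C^q_T|,\qquad R^q(T)=T\mathcal J^\star_q-|C^q_T|,\qquad R^c(T)=\max_{i,j,q}\Big|\sum_{t\le T}\eta^{i,q}_j(\mathbf s_t,a_t)\Big|.$$

### 3.1 The Optimistic Algorithm

Let $\nu_n(\mathbf s)$ count the occurrences of $\mathbf s$ among the first $n$ agents. For $n\ge1$ and $\delta\in(0,1)$, set

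$$L_n=\log\frac{3|\mathcal S||\mathcal U|\,n(n+1)}{\delta},\qquad \beta_n=\sqrt{\frac{2|\mathcal S|L_n}{n}} .$$

This is the radius in [4, Eq. (3)]. Let $\mathcal D_n$ be the set of distributions on $\mathcal S$ within $L^1$ distance $\beta_n$ of $\nu_n/n$, and let $\mathcal D_0$ contain all distributions.

> **Algorithm 1** OptOCSF [4]
>
> In each episode, with $n$ agents seen so far:
> 1. Choose any balanced plan $\varphi$ maximizing $\varphi(r)$ subject to $\varphi_{\mathcal S}\in\mathcal D_n$.
> 2. Set $\pi(a|\mathbf s)=\varphi(\mathbf s,a)/\varphi_{\mathcal S}(\mathbf s)$, or $1/|\mathcal U|$ if $\varphi_{\mathcal S}(\mathbf s)=0$.
> 3. For $t=n+1,n+2,\dots$, observe $\mathbf s_t$ and play $a_t\sim\pi(\cdot|\mathbf s_t)$. End the episode after the first $t$ with $\nu_t(\mathbf s_t)\ge2\nu_n(\mathbf s_t)$.

Step 1 is program (4) of [4]. In its linearization there, constraint (7) must bound the *sum* of the slack variables in order to describe the $L^1$ ball.

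**Remark 1.** *As in the CMDP model of [4], budgets are unbounded. With finite budgets $B_q$, the run is unchanged until some coalition fills, so our bounds hold up to that time. They cannot extend beyond it in general, since $R^q(T)\ge T\mathcal J^\star_q-B_q$.*

## 4 LEARNING AN *UNKNOWN* DISTRIBUTION

In this section, we prove one probabilistic lemma (Subsection 4.1) and one deterministic lemma (Subsection 4.2), and deduce the theorem (Subsection 4.3).

Let $\varphi_t$ and $\pi_t$ be the plan and policy in force at time $t$. Given everything preceding the $t$-th arrival, the pair $(\mathbf s_t,a_t)$ has law $\mu_t(\mathbf s,a)=\mathcal P(\mathbf s)\pi_t(a|\mathbf s)$. Let $N_n(X)$ be the number of times $t\le n$ with $(\mathbf s_t,a_t)\in X$.

### 4.1 A Single Concentration Event

A *test set* is a product $A\times V$, where $A\subseteq\mathcal S$ and $V$ is either a single action or all of $\mathcal U$.

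**Lemma 4.1.** *With probability at least $1-\delta$, for all $n\ge1$ and all test sets $X$,*

$$\Big|N_n(X)-\sum_{t\le n}\mu_t(X)\Big|\le \frac{n\beta_n}{2}.\tag{1}$$

**Proof.** The Azuma–Hoeffding inequality [3, 7] states that a sum of $n$ adapted $\{0,1\}$-valued variables differs from the sum of their conditional means by more than $x$ with probability at most $2e^{-2x^2/n}$. Thus (1) fails for a given $n$ and $X$ with probability at most $2e^{-|\mathcal S|L_n}$. The number of nonempty test sets is

$$(2^{|\mathcal S|}-1)(|\mathcal U|+1)\le|\mathcal S|^{|\mathcal S|}\cdot\tfrac32|\mathcal U|\le\tfrac12(3|\mathcal S||\mathcal U|)^{|\mathcal S|}.$$

The total failure probability is hence at most $\sum_{n\ge1}\big(\frac{\delta}{n(n+1)}\big)^{|\mathcal S|}\le\delta$. □

### 4.2 From the Total Rate to Each Task's Rate

Algorithm 1 maximizes only the *total* rate. The next lemma transfers this to individual tasks.

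**Lemma 4.2.** *There is a constant $H\ge0$, depending only on the goals, such that for every $\mathcal P$, every $q$ and every balanced plan $\varphi$ with $\varphi(r)\ge\mathcal J^\star$,*

$$\varphi(r^q)\ge\mathcal J^\star_q-H\cdot\tfrac12\|\varphi_{\mathcal S}-\mathcal P\|_1 .$$

*If $k=1$, one may take $H=0$.*

**Proof.** If $k=1$, then $r^q=r$ and there is nothing to prove. In general, for $Z\subseteq\mathcal S\times\mathcal U$, let $Q_Z$ be the polytope of pairs $(d,z)\in\mathbb R^{\mathcal S\times\mathcal U}\times\mathbb R$ satisfying

$$\|d\|_1\le2,\quad d\ge0\text{ on }Z,\quad d(\eta^{i,q'}_j)=0\ \ \forall i,j,q',\quad d(r)\ge0,\quad \tfrac12\|d_{\mathcal S}\|_1\le z\le1 .$$

These finitely many polytopes do not involve $\mathcal P$, and each contains $(0,1)$. Let $z_0$ be the least positive value of $z$ at any of their vertices, and put $H=2/z_0$.

Take an optimal plan $\varphi_\star$ with $\varphi_\star(r^q)=\mathcal J^\star_q$, and let $Z$ be its zero set. We claim that $d(r^q)+Hz\ge0$ on $Q_Z$. By linearity, it suffices to check the vertices. If $z>0$, then $Hz\ge2\ge-d(r^q)$. If $z=0$, then $\varphi_\star+\lambda d$ is an optimal plan for small $\lambda>0$, so $d(r^q)\ge0$ by the minimality of $\mathcal J^\star_q$. Now apply the claim to $\big(\varphi-\varphi_\star,\ \tfrac12\|\varphi_{\mathcal S}-\mathcal P\|_1\big)\in Q_Z$. □

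### 4.3 Bounds on Regret, Violations and Coverage

**Theorem 4.3.** *Let $\Lambda_T=\sqrt{|\mathcal S|TL_T}$, and let $H$ be as in Lemma 4.2. With probability at least $1-\delta$, OptOCSF satisfies, for all $T\ge1$ and all $q$,*

$$R(T)\le5\Lambda_T,\qquad R^c(T)\le5\Lambda_T,\qquad R^q(T)\le(5+4H)\Lambda_T,$$

*and, if $\mathcal J^\star_q>0$,*

$$\|\mathbf x(C^q_T)-g^q\|_\infty\le\frac{(10+4H)\Lambda_T}{T\mathcal J^\star_q}.$$

**Proof.** Assume (1), fix $T$, and put $\varepsilon_t=\frac12\|(\varphi_t)_{\mathcal S}-\mathcal P\|_1$. Recall that half the $L^1$ distance between two distributions is their largest difference on a set, and also their largest difference on a $[0,1]$-valued function.

*The plans are optimistic and accurate.* For $X=A\times\mathcal U$, inequality (1) reads $|\nu_n(A)/n-\mathcal P(A)|\le\beta_n/2$. Hence $\mathcal P\in\mathcal D_n$ for all $n$, and so $\varphi_t(r)\ge\mathcal J^\star$ for all $t$.

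Let $2\le t\le T$, and suppose that the episode containing $t$ began after $n$ agents, so that $1\le n<t$. By time $t-1$, no count has doubled and no new skill vector has appeared in this episode. Summing the counts gives $t-1<2n$, that is, $t\le2n$. Both $\mathcal P$ and $(\varphi_t)_{\mathcal S}$ lie in $\mathcal D_n$, so

$$\varepsilon_t\le\beta_n\le2\sqrt{|\mathcal S|L_T/t}.$$

The last expression also bounds $\varepsilon_1\le1$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we get $\sum_{t\le T}\varepsilon_t\le4\Lambda_T$.

*The assignments follow the plans.* The plans $\mu_t$ and $\varphi_t$ apply the same policy to their respective marginals, so $|\mu_t(X)-\varphi_t(X)|\le\varepsilon_t$. By (1), the signed measure $E=N_T-\sum_{t\le T}\varphi_t$ therefore satisfies

$$|E(X)|\le T\beta_T/2+4\Lambda_T\le5\Lambda_T\quad\text{for every test set }X.\tag{2}$$

*The four bounds.* Since $\varphi_t(r)\ge\mathcal J^\star$ and $E$ has total mass zero,

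$$R(T)\le-E(r)=E(\mathcal S\times\{0\})\le5\Lambda_T .$$

Each $\varphi_t$ is balanced. So, with $A=\{\mathbf s:s^i=j\}$ and $g=g^{i,q}_j$,

$$|N_T(\eta^{i,q}_j)|=|E(\eta^{i,q}_j)|=\big|(1-g)E(A\times\{q\})-gE(A^c\times\{q\})\big|\le5\Lambda_T ,$$

which bounds $R^c(T)$. Applying Lemma 4.2 to each $\varphi_t$ gives

$$R^q(T)\le H\sum_{t\le T}\varepsilon_t-E(\mathcal S\times\{q\})\le(5+4H)\Lambda_T .$$

Finally, $D=\|\mathbf x(C^q_T)-g^q\|_\infty$ satisfies $0\le D\le1$ and $|C^q_T|D\le R^c(T)$ by definition. Hence

$$T\mathcal J^\star_qD=|C^q_T|D+R^q(T)D\le(10+4H)\Lambda_T .\qquad\square$$

Since $L_T\le4\log(|\mathcal S||\mathcal U|T/\delta)$, the three regrets are $O\big(\sqrt{|\mathcal S|T\log(|\mathcal S||\mathcal U|T/\delta)}\big)$, and the distance is $O\big(\sqrt{|\mathcal S|\log(|\mathcal S||\mathcal U|T/\delta)}/(\sqrt T\mathcal J^\star_q)\big)$. These are the bounds of [4, Theorem 5.1]. They hold on one event, under any tie-breaking, with constants independent of $\mathcal P$, and without the full-support assumption of [4]. For $k=1$, all constants are absolute, which gives the rates of [5, Theorem 1].

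## 5 DISCUSSION: THE SCOPE OF THE PER-TASK BOUNDS

The statement in [4] does not specify what its constants depend on, or which optimal policy is meant when there are several. In this section, we show that its two per-task bounds fail with absolute constants, and also fail against an arbitrary optimal policy.

Fix $T\ge1$ and $0\le\gamma\le1/(6T)$. Consider one binary skill and two tasks with goals

$$g^1=(\tfrac12+\gamma,\ \tfrac12-\gamma),\qquad g^2=(\tfrac12-\gamma,\ \tfrac12+\gamma).$$

Let $I_q$ be the instance with $\mathcal P=g^q$. Let $\psi^q$ be the plan with marginal $g^q$ that sends everyone to $\tau_q$. It is balanced and has rate $1$, so it is optimal in $I_q$. If $\gamma>0$, it is the *only* optimal plan, because a balanced plan $\varphi$ of rate $1$ has marginal $\varphi(r^1)g^1+\varphi(r^2)g^2$.

**Proposition 5.1.** *(a) For every online algorithm that is not told $\mathcal P$, there is a $q$ such that, in $I_q$, we have $T-|C^q_T|\ge T/2$ with probability at least $1/3$.*

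*(b) For $\delta=1/4$ and a suitable tie-breaking rule, OptOCSF in $I_1$ has $\|\mathbf x(C^1_T)-g^1\|_\infty\ge1/3$ with probability at least $1/3$.*

**Proof.** The first $T$ arrivals in $I_1$ and $I_2$ can be coupled to agree except with probability at most $2\gamma T\le1/3$. Thus, for any event determined by the first $T$ steps, its probabilities $\Pr_1$ and $\Pr_2$ in the two instances differ by at most $1/3$.

(a) At least one of the events $F_q=\{|C^q_T|\le T/2\}$ always occurs. Hence $\Pr_1[F_1]+\Pr_2[F_2]\ge\Pr_1[F_1]+\Pr_1[F_2]-1/3\ge2/3$.

(b) Choose $\psi^1$ in the first episode, and afterwards choose $\psi^2$ whenever it is feasible. These are maximizers, since they have rate $1$. By Lemma 4.1, the event that $g^2\in\mathcal D_n$ for all $n<T$ has probability at least $3/4$ in $I_2$, and thus at least $5/12$ in $I_1$. On this event $C^1_T$ contains exactly one agent, so its distance from $g^1$ is at least $1/2-\gamma\ge1/3$. □

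Both probabilities exceed $\delta=1/4$. Taking $\gamma=1/(6T)$ and $T\to\infty$ shows that the constants in both per-task bounds must depend on the goals, even when the optimal policy is unique. Taking $\gamma=0$ gives one fixed instance in which each bound fails against some optimal policy, whatever the constant.

## 6 CONCLUSIONS AND FUTURE WORK

We derived the guarantees of OptOCSF from one concentration event and one comparison, (2), between actual and planned assignments. The per-task guarantees additionally use a vertex argument, whose dependence on the goals is unavoidable. We did not optimize the constant $H$, and finding its best value for natural families of goals remains a direction for future work.
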